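\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{question}{Question}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\begin{document}

\begin{abstract}
Let $\rho$ be a state of rank $r$ on a complex Hilbert space of finite dimension $d\ge2$. An information is a real function of projective measurements which is additive on commuting, $\rho$-independent pairs. For infinite-dimensional projections, Paszkiewicz and Sobieszek proved that a bounded continuous information is a function of the outcome probabilities plus a term $\sum\tr\mu P_i\log\tr\rho P_i$. We determine how many dimensions this formula needs. If $m\ge2$ and $d<m(r+1)$, we construct a smooth information which violates it on measurements with at most $m$ outcomes. For $m\ge3$ the bound is exact: if $d\ge m(r+1)$, every information that is norm continuous on two-outcome measurements obeys the formula up to $m$ outcomes. For $m=2$ we show that $d\ge2r+6$ suffices, and that for pure states the exact threshold is $6$.
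\end{abstract}

\title{On the dimension needed to describe quantum information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Preliminaries and main results}\label{sec:prelim}

In this paper $H$ is a complex Hilbert space of finite dimension $d\ge2$, and $\rho$ is a fixed density operator of rank $r$. Its support projection is $E$, and $N=1_H-E$. We identify projections with their ranges, denote by $\widehat x$ the projection onto a vector $x$, and write $\mu(A)$ for $\tr\mu A$. The number $\rho(P)$ is the \textbf{mass} of a projection $P$. Vectors in $N$ and subprojections of $N$ are \textbf{null}. The unitary group $U(N)$ acts on $H$, fixing $E$ pointwise. Logarithms are to base $2$.

A \textbf{partition} is a finite sequence $\bP=(P_i)$ of projections with sum $1_H$. Its \textbf{outcomes} are the entries of positive mass. Partitions $\bP,\bQ$ are (physically) \textbf{independent} if $P_iQ_j=Q_jP_i$ and $\rho(P_iQ_j)=\rho(P_i)\rho(Q_j)$ for all $i,j$. We then put $\bP\cdot\bQ=(P_iQ_j)_{i,j}$. Projections $P,Q$ are independent if $(P,P^\perp)$ and $(Q,Q^\perp)$ are.

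\begin{df}
An \textbf{information} is a real function $I$ on partitions, unaffected by the order of entries and by zero entries, such that $I(\bP\cdot\bQ)=I(\bP)+I(\bQ)$ for independent $\bP,\bQ$.
\end{df}

\begin{df}
An information is \textbf{continuous} if $F(P):=I(P,P^\perp)$ is norm continuous on $\{P:0<\rho(P)<1\}$. It is \textbf{smooth} if, for every $n$, it is $C^\infty$ on the compact manifold of all partitions with $n$ entries.
\end{df}

\begin{df}
An information is \textbf{$m$-standard} if there are a self-adjoint operator $\mu$ with $\tr\mu=0$ and a symmetric function $I_s$ of probability distributions such that
\begin{equation}\label{eq:main}
I(\bP)=I_s\big(\rho(P_1),\dots,\rho(P_n)\big)+\sum_{i=1}^n\mu(P_i)\log\rho(P_i)
\end{equation}
whenever the outcomes of $\bP$ are $P_1,\dots,P_n$ and $n\le m$.
\end{df}

Informations were introduced by Paszkiewicz and Sobieszek \cite{PS1}, following their work on the commutative case \cite{PS2} (see also \cite{S}). Their Theorem~1 gives \eqref{eq:main} for partitions into infinite-dimensional projections, assuming boundedness and continuity along commuting sequences. Their Theorem~6 extends it, under a stronger continuity assumption, to all partitions of an infinite-dimensional space. Both proofs need nonatomic Boolean algebras of projections. In finite dimension a commuting family of projections is finite, which is why we use norm continuity.

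We know of no earlier finite-dimensional version of \eqref{eq:main}. Gleason's theorem \cite{G} and its variants \cite{B,WW} start from a different hypothesis, additivity over the outcomes of one measurement. Gleason's theorem needs three dimensions. Our first result shows that the dimension needed for \eqref{eq:main} grows with both the rank of the state and the number of outcomes, however regular $I$ may be.

\begin{thm}\label{thm:lower}
Let $m\ge2$ and $d<m(r+1)$. There exists a smooth information with values in $[0,1]$ which is not $m$-standard. If $d\ge r+m-1$, it can be chosen to vanish on all partitions with fewer than $m$ outcomes.
\end{thm}

For $m\ge3$ this lower bound is exact, for every state.

\begin{thm}\label{thm:upper}
Let $m\ge3$ and $d\ge m(r+1)$. Every continuous information is $m$-standard. One can take $N\mu N=0$, and then $\mu$ is unique. Moreover $I_s(\mathbf p\otimes\mathbf q)=I_s(\mathbf p)+I_s(\mathbf q)$ whenever $\mathbf p\otimes\mathbf q$ has at most $m$ entries.
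\end{thm}

\begin{crr}\label{crr}
Let $m\ge3$. All continuous informations are $m$-standard if and only if
\[
d\ge m(r+1).
\]
The same is true of all smooth informations.
\end{crr}

For two outcomes we obtain the exact threshold for pure states, and leave a gap of at most four dimensions for mixed ones.

\begin{thm}\label{thm:two}
A. If $d<\max(6,2r+2)$, some continuous information is not $2$-standard.

B. If $d\ge2r+4$ and $d\ge\min(3r+3,r+9)$, every continuous information is $2$-standard. This covers $d\ge2r+6$, and $d\ge6$ when $r=1$.
\end{thm}

The examples are built in Section~\ref{sec:example}. Section~\ref{sec:conn} contains two connectedness theorems, and Section~\ref{sec:desc} derives the positive results from them. The plan of combining exchanges with connectedness comes from \cite{PS1}, but neither Gleason's theorem nor the representation theorems of \cite{PS1,PS2} are used. We rely on the following known facts.

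\begin{enumerate}
\item[(F1)] A Morse--Bott function on a compact connected manifold, none of whose critical manifolds has index or coindex $1$, has connected level sets \cite[\S2]{A}.
\item[(F2)] A semialgebraic surjection has a semialgebraic section. A semialgebraic map on a smooth semialgebraic manifold of dimension $D$ is $C^1$ off a closed semialgebraic set $B$ of smaller dimension. Such a set has a filtration $B=B_{D-1}\supset\dots\supset B_{-1}=\emptyset$ by closed sets, with each $B_k\setminus B_{k-1}$ empty or a $C^1$ submanifold of dimension $k$ \cite[Chapters 4, 6, 7]{D}.
\item[(F3)] Connected Lie subgroups generate a connected Lie group if their Lie algebras generate its Lie algebra (see \cite{Y}). If $N=L\oplus Z$ with $L,Z\ne0$, the skew-adjoint operators mapping $L$ into $Z$ and $Z$ into $L$ generate $\mathfrak{su}(N)$.
\end{enumerate}

The \textbf{core} $c(P)$ of a projection $P$ is the range of $PE$. Thus $c(P)\le P$, $\dim c(P)\le r$, and $P-c(P)$ consists of the null vectors of $P$. Projections $P,P'$ are \textbf{congruent} if $PE=P'E$, or equivalently $P\rho=P'\rho$. Partitions are congruent if they are so entry by entry. Passing to a congruent partition will be called \emph{moving null vectors}.

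In the next lemma, B is Naimark's dilation and C is the analogue of \cite[Proposition~1]{PS2}.

\begin{lem}\label{lem:basic}
A. A projection $P$ containing a nonzero null vector has subprojections of every mass in $[0,\rho(P)]$.

B. Let $S$ be a projection and let $ESE=a_1+\dots+a_k$, where $a_i\ge0$ and $\sum\rk a_i\le\dim S$. Then $S$ is a sum of projections $P_1,\dots,P_k$ with $EP_iE=a_i$.

C. The value $I(\bP)$ of an information depends only on the cores of the outcomes of $\bP$.
\end{lem}

\begin{proof}
A. Let $x_1,\dots,x_k$ be any orthonormal basis of $c(P)$, and let $n\in P$ be a null unit vector. The masses of
\begin{equation}\label{eq:slider}
\widehat{x_1}+\dots+\widehat{x_j}+\widehat z,\qquad z=\cos\theta\,n+\sin\theta\,x_{j+1},\quad 0\le j<k,\ 0\le\theta<\tfrac\pi2,
\end{equation}
fill $[0,\rho(P))$.

B. The map $Su\mapsto(\sqrt{a_i}\,u)_i$, $u\in E$, is isometric. Its inverse extends to an isometry of $\bigoplus\ran a_i$ into $S$. Let $P_i$ be the images of the summands, and add the rest of $S$, which is null, to $P_1$.

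C. Put $Z=1_H-\sum c(P_i)$ and $\mathbf C=(Z,c(P_1),c(P_2),\dots)$. The partition $\mathbf Z=(Z^\perp,ZP_1,ZP_2,\dots)$ is independent of both $\bP$ and $\mathbf C$. The products $\bP\cdot\mathbf Z$ and $\mathbf C\cdot\mathbf Z$ have the same nonzero entries, so $I(\bP)=I(\mathbf C)$.
\end{proof}

\section{Construction of non-standard informations}\label{sec:example}

An example in \cite[Section~4.3]{PS1} exploits the fact that a one-dimensional outcome cannot be split. Close to the threshold this is not available, since null vectors can be moved into any outcome of small rank. We use instead a partition whose outcomes cannot \emph{all} be split finely at the same time. Their masses are put on separate scales, so that the partition can be recognised in every product of which it is a factor.

Assume for now that $r+m-1\le d<m(r+1)$. Choose $k_1=r$ and $k_2,\dots,k_m\in\{1,\dots,r\}$ with $\sum k_i=\min(d,mr)$. Then
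\begin{equation}\label{eq:count}
\sum k_i\le d<\sum k_i+m.
\end{equation}
Let $\lambda$ be the least positive eigenvalue of $\rho$, and fix
\[
c=\frac{\lambda^2}{64r},\qquad K=\Big(\frac{2d}{c}\Big)^2,\qquad 0<\eps<K^{-2}.
\]
A number has \emph{order} $s\in\{0,1,2,\dots\}$ if it lies in $[\eps^s/K,K\eps^s]$. These intervals are disjoint. Put $s_1=0$, and $s_i=2i-3$ for $2\le i\le m$.

Take projections $E_i\le E$ of rank $k_i$. Set $a_i=\eps^{s_i}E_i$ for $i\ge2$, and $a_1=E-\sum_{i\ge2}a_i\ge\frac12E$. Lemma~\ref{lem:basic}B gives a partition $\bP^0$ with $EP_i^0E=a_i$. We have $\rho(P^0_i)\le\eps^{s_i}$, and $\rho^{1/2}P_i^0\rho^{1/2}$ has $k_i$ eigenvalues not smaller than $\frac\lambda2\eps^{s_i}$.

Call mutually orthogonal projections $S_1,\dots,S_m$ \emph{close} to $\bP^0$ if $\|(S_i-P_i^0)E\|_2<\delta$ for all $i$, in the Hilbert--Schmidt norm. Their sum need not be $1_H$. The operators $S_i\rho S_i$ and $\rho^{1/2}S_i\rho^{1/2}$ have the same nonzero eigenvalues. We can therefore fix $\delta>0$ so small that closeness implies
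\begin{gather}
\rho(S_i)\le2\eps^{s_i},\qquad 1-\sum\rho(S_i)<\eps^{4m},\label{eq:close1}\\
S_i\rho S_i\text{ has at least $k_i$ eigenvalues}\ge\tfrac\lambda4\eps^{s_i}.\label{eq:close2}
\end{gather}
We also require $\delta^2<\|NP_2^0E\|_2^2=k_2(\eps-\eps^2)$.

Fix a smooth $\chi:\R\to[0,1]$ which vanishes outside $(-1,1)$ and has $\chi(0)=1$. A \textbf{selection} in a partition $\bR=(R_j)$ is a sequence $J_1,\dots,J_m$ of disjoint nonempty sets of indices of outcomes. Given a selection, put
\[
S_i=\sum_{j\in J_i}R_j,\qquad w_i=\sum_{j\in J_i}\frac{\rho(S_i)}{\rho(R_j)}.
\]
We define
\begin{equation}\label{eq:example}
I(\bR)=\sum_{\text{selections}}\ \prod_{i}\chi\Big(\frac{\|(S_i-P_i^0)E\|_2^2}{\delta^2}\Big)\prod_{i<l}\chi\Big(\log\frac{w_i}{w_l}\Big).
\end{equation}
A selection is \textbf{active} if its term is nonzero.

\begin{lem}\label{lem:active}
An active selection satisfies
\begin{equation}\label{eq:window}
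c\,\eps^{s_i}\le\rho(R_j)\le2\eps^{s_i}\quad(j\in J_i),\qquad \rho(R_j)<\eps^{4m}\quad\Big(j\notin\bigcup J_i\Big).
\end{equation}
The function \eqref{eq:example} is smooth and takes values in $[0,1]$.
\end{lem}

\begin{proof}
The $S_i$ are close to $\bP^0$, so $\dim S_i\ge k_i$. By \eqref{eq:count}, $\dim S_l=k_l$ for some $l$. By \eqref{eq:close2}, every nonzero subprojection of this $S_l$ has mass at least $\frac\lambda4\eps^{s_l}\ge\frac\lambda8\rho(S_l)$. Hence $w_l\le8r/\lambda$, and the second product in \eqref{eq:example} forces $w_i\le16r/\lambda$ for all $i$. For $j\in J_i$ this gives $\rho(R_j)\ge\rho(S_i)/w_i\ge c\,\eps^{s_i}$. The other inequalities follow from \eqref{eq:close1}.

Thus $J_i$ consists exactly of the entries whose mass has order $s_i$. So there is at most one active selection, and $0\le I\le1$.

For fixed index sets $J_i$, the term in \eqref{eq:example} is smooth where the selected entries have positive mass. By \eqref{eq:window} it vanishes when one of these masses is small. Its extension by zero is therefore smooth.
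\end{proof}

\begin{lem}\label{lem:additive}
The function \eqref{eq:example} is an information.
\end{lem}

\begin{proof}
Let $\bA,\bB$ be independent. A selection in $\bA$ \emph{lifts} to $\bA\cdot\bB$: replace each selected outcome by its products with all outcomes $B$ of $\bB$. This leaves $S_iE$ unchanged and multiplies every $w_i$ by $\sum_B1/\rho(B)$. So the term in \eqref{eq:example} is unchanged. Selections in $\bB$ lift in the same way. Since $m\ge2$, no selection is a lift from both factors. It remains to show that an active selection $(J_i)$ in $\bA\cdot\bB$ is a lift.

Each factor has an outcome of mass at least $1/d$. Multiply it by the outcomes of the other factor and apply \eqref{eq:window}. We find that every outcome of $\bA$ or $\bB$ either has mass in $[c\,\eps^{s_i},2d\eps^{s_i}]$ for some $i$, which we call \emph{level $i$}, or has mass below $d\eps^{4m}$, which we call \emph{negligible}.

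The product of outcomes of levels $i$ and $l$ has mass of order $s_i+s_l$. If $i,l\ge2$, this order is even, positive and smaller than $4m$, which \eqref{eq:window} forbids. So we may assume that every outcome of $\bB$ is of level $1$ or negligible. Then $J_i$ consists of all products of a level $i$ outcome of $\bA$ and a level $1$ outcome of $\bB$. In particular $\bA$ has an outcome $A_i$ of each level $i$.

Suppose that $\bB$ has a negligible outcome $B$. By independence $A_1B,\dots,A_mB$ are nonzero. They are orthogonal to each other and to all the $S_i$. Hence $d\ge\sum k_i+m$, contrary to \eqref{eq:count}. Thus all outcomes of $\bB$ have level $1$, and the selection is a lift from $\bA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d\ge r+m-1$. The information \eqref{eq:example} vanishes on partitions with fewer than $m$ outcomes. Consider
\[
\bP^\theta=e^{i\theta N}\bP^0e^{-i\theta N},\qquad\theta\in\R.
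\]
These partitions have the same masses, so the right-hand side of \eqref{eq:main} is real-analytic in $\theta$, whatever $I_s$ and $\mu$ are. Only the selection $J_i=\{i\}$ can be active. Hence $I(\bP^0)=1$. On the other hand
\[
\|(P_2^\theta-P_2^0)E\|_2=|e^{i\theta}-1|\,\|NP_2^0E\|_2,
\]
so $I(\bP^\theta)=0$ for all $\theta$ near $\pi$. Therefore $I$ is not $m$-standard.

If only $r<d<m(r+1)$ is assumed, put $m'=\lfloor d/(r+1)\rfloor+1$. Then $2\le m'\le m$ and $r+m'-1\le d<m'(r+1)$, so the example for $m'$ will do.

Finally let $d=r$. Take orthonormal eigenvectors $e_1,e_2$ of $\rho$. Let $g$ be a smooth $[0,1]$-valued function on projections, equal to $1$ at $\widehat{e_1+e_2}$ and supported in a small neighbourhood of it. Put $I(P,P^\perp)=g(P)+g(P^\perp)$, and $I=0$ on partitions with more than two outcomes. If two independent partitions have at least two outcomes each, neither has an entry of rank one, so $I$ vanishes on both and on their product. Hence $I$ is a smooth information. It is not analytic along the curve of projections onto $e_1+e^{i\theta}e_2$, on which the mass is constant. So it is not $2$-standard.
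\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}A]
By Theorem~\ref{thm:lower}, only $r=1$, $d\in\{4,5\}$ remains. Take $P^0$ of mass $\frac14$, and let $g(P)=\chi(\|(P-P^0)E\|_2^2/\delta^2)$ with $\delta$ small. On a partition with two outcomes, let $I$ be the sum of $g$ over the outcomes. On a partition whose outcomes have the same cores as those of a product of two such partitions, let $I$ be the sum of the values on the factors. Elsewhere put $I=0$.

This is well defined. Four outcomes can be paired in three ways, so two different factorisations share a factor. Thus some $P$ is independent of both $Q$ and $Q'=PQ+P^\perp Q^\perp$. This forces $\rho(Q)=\rho(Q')=\frac12$, and neither $Q$ nor $Q'$ contributes.

Since $d\le5$, the only products with more than one outcome in each factor are of type $2\times2$. Hence $I$ is a continuous information. Conjugation by $e^{i\theta N}$ shows as before that it is not $2$-standard.
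\end{proof}

\section{Connectedness of the space of partitions}\label{sec:conn}

For $0<q<1$ let $X_q$ be the set of projections of mass $q$.

\begin{thm}\label{thm:conn}
Let $d\ge2r+2$. Any two members of $X_q$ are joined by a finite chain in $X_q$ whose consecutive terms are congruent or independent.
\end{thm}

Call projections \emph{equivalent} if they are so joined. After moving null vectors, every member of $X_q$ lies in
\[
Y=\{P\in X_q:\dim P=r+1\}.
\]
For $P\in Y$, both $P$ and $P^\perp$ contain nonzero null vectors. Let $Y^\circ$ consist of the members of $Y$ that do not commute with $\rho$.

The proof has two steps. We first reduce the problem to the connected manifold $Y^\circ$. We then find curves inside equivalence classes whose velocities span its tangent spaces. The passage from such curves to open classes is the usual argument of control theory (cf.\ \cite{Su}).

\begin{lem}\label{lem:Y}
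$Y^\circ$ is a connected smooth manifold, and every member of $Y$ is equivalent to a member of $Y^\circ$.
\end{lem}

\begin{proof}
Mass is a Morse--Bott function on the Grassmannian of $(r+1)$-dimensional subspaces. Its critical points are the projections commuting with $\rho$. At such a point choose eigenbases $(x)$ of $P$ and $(y)$ of $P^\perp$, with eigenvalues $\lambda_x,\lambda_y$. In the usual complex coordinates the quadratic part of the function is $\sum(\lambda_y-\lambda_x)|z_{yx}|^2$. Indices and coindices are even, so $Y$ is connected by (F1).

At a critical point in $Y$, each of $P,P^\perp$ contains both null and non-null eigenvectors, so both signs occur. By the Morse--Bott lemma, $Y$ is locally the product of a ball and a cone $\{|\xi|=|\eta|\}\subset\R^{2a}\times\R^{2b}$ with $a,b\ge1$. Here $Y^\circ$ is given by $\xi\ne0$, which is a connected dense part. It follows that $Y^\circ$ is connected.

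Let $P\in Y$ commute with $\rho$. Then $\dim c(P)\le r-1$, so $P$ contains two orthogonal null unit vectors. Let $n$ be one of them, and let $x\in P$ be a non-null unit eigenvector. By Lemma~\ref{lem:basic}A there is a projection $Q\in X_q$, independent of $P$, of the form
\[
Q=\widehat z+Q_1+Q_2,\qquad z=\cos\theta\,n+\sin\theta\,x,
\]
with $0<\theta<\frac\pi2$, $Q_1\le P-\widehat n-\widehat x$ and $Q_2\le P^\perp$. Since $\rho z\notin Q$, neither $Q$ nor any projection congruent to it commutes with $\rho$.
\end{proof}

Let $P\in Y^\circ$. A pair of unit vectors $x\in P$, $y\in P^\perp$ is \emph{admissible} if both lie in some $Q\in X_q$ independent of $P$. Given such a pair, put $T=\widehat x+\widehat y$ and
\begin{equation}\label{eq:curve}
P(t)=e^{itT\rho T}Pe^{-itT\rho T},\qquad P'(0)=i(\widehat y\rho\widehat x-\widehat x\rho\widehat y).
\end{equation}
This rotates $x$ inside $T\le Q$ without changing its mass. So $P(t)$ lies in $Y$ and is independent of $Q$. In particular it is equivalent to $P$.

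\begin{lem}\label{lem:span}
The velocities in \eqref{eq:curve} span the tangent space of $Y^\circ$ at $P$.
\end{lem}

\begin{proof}
Call a unit vector $x\in P$ \emph{good} if it is null or lies in a subprojection of $P$ of mass $q\rho(P)$. We claim that the corresponding $\widehat x$ span the self-adjoint operators on $P$.

Let $h$ be self-adjoint on $P$, with $\langle x,hx\rangle=0$ for all good $x$. Then $h$ compresses to zero on the null part of $P$ and on every subprojection of mass $q\rho(P)$. Take any unit vector $x_1\in c(P)$ and any null unit vector $n\in P$. Form the projection \eqref{eq:slider} of mass $q\rho(P)$. The phase of $n$ can be varied without changing $j$ or $\theta$. If $j\ge1$, then $\langle x_1,hx_1\rangle=\langle x_1,hz\rangle=0$. If $j=0$, then $\theta>0$ and $\langle z,hz\rangle=0$. In both cases, varying the phase gives $\langle x_1,hx_1\rangle=\langle x_1,hn\rangle=0$. Hence $h=0$, as claimed. The same holds for $P^\perp$.

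Now let a self-adjoint $C$ annihilate all the velocities. Then $\im\tr(C\widehat y\rho\widehat x)=0$ for good $x\in P$ and good $y\in P^\perp$, because either the pair is admissible or one of the vectors is null. By bilinearity this holds for all unit $x\in P$ and $y\in P^\perp$.

So $\langle y,Cx\rangle/\langle y,\rho x\rangle$ is real wherever it is defined. It is a holomorphic function of $(x,\bar y)$, and its domain is connected and dense because $P^\perp\rho P\neq0$. It is therefore a real constant $\kappa$. Thus $P^\perp(C-\kappa\rho)P=0$, and $C$ annihilates the whole tangent space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
Let $D=\dim Y^\circ$. Admissibility is a semialgebraic condition. By Lemma~\ref{lem:span} and (F2), we can choose at each $P\in Y^\circ$ a list of $D$ admissible pairs with linearly independent velocities, in such a way that the choice is $C^1$ off a set $B$ as in (F2).

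Start from $P\notin B$ and follow the chosen curves one after another, for times $t_1,\dots,t_D$. This defines a $C^1$ map whose derivative at $0$ is invertible. So the class of $P$ contains a neighbourhood of $P$, and each component of $Y^\circ\setminus B$ lies in one class.

At $P\in B_k\setminus B_{k-1}$, some curve \eqref{eq:curve} is not tangent to $B_k$. It lies outside $B_k$ for small $t\ne0$. Repeating this, we see that every point of $Y^\circ$ is equivalent to points outside $B$ arbitrarily near it. If $k=D-1$, the curve meets both sides of the hypersurface, so again the class of $P$ contains a neighbourhood of $P$.

Thus classes are open in $Y^\circ\setminus B_{D-2}$. This set is connected, since $B_{D-2}$ has codimension at least $2$. Hence $Y^\circ$ lies in one class, and Lemma~\ref{lem:Y} completes the proof.
\end{proof}

We turn to $m$ outcomes. Fix positive numbers $p_1,\dots,p_m$ with sum $1$, and consider partitions $(P_1,\dots,P_m)$ with $\rho(P_i)=p_i$. A \textbf{resplitting} applies to such a partition when all its entries have dimension at least $r+1$. It replaces one pair $(P_i,P_m)$, $i<m$, by any pair of projections with the same sum and the same masses.

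\begin{thm}\label{thm:trans}
Let $m\ge2$ and $d\ge m(r+1)$. The equivalence relation generated by congruence and resplitting has only one class.
\end{thm}

\begin{proof}
By moving null vectors we can always give every entry dimension at least $r+1$. Put $a_i=EP_iE$. By Lemma~\ref{lem:basic}B, we can then replace $(a_i,a_m)$ by any positive operators with the same sum and masses.

One such step replaces the pair by multiples of $a_i+a_m$. For the norm $(\sum\tr a_i^2/p_i)^{1/2}$, this step is the orthogonal projection onto the subspace $a_i/p_i=a_m/p_m$. Applied cyclically, these projections bring $(a_i)$ arbitrarily close to $(p_iE)$. Once it is close enough, replace $(a_i,a_m)$ by $(p_iE,\,a_m+a_i-p_iE)$ for $i=1,\dots,m-1$ in turn. So every class contains a \emph{flat} partition, that is, one with $a_i=p_iE$ for all $i$.

Let $\bP,\bP'$ be flat. The map $P_iu\mapsto P_i'u$ ($u\in E$, $i\le m$) extends to a unitary operator $g$ on $H$. Summing over $i$ shows that $g\in U(N)$, and $g\bP g^*$ is congruent to $\bP'$. The equivalence relation is invariant under $U(N)$, so
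\[
G=\{g\in U(N):g\bP g^*\text{ is equivalent to }\bP\}
\]
is a group. We must show that $G=U(N)$.

Put $Z=1_H-\sum c(P_i)$, so that $\dim Z=d-mr\ge m$. For $i<m$ put
\[
L_i=\{P_iu/p_i-P_mu/p_m:u\in E\}\subset N.
\]
Counting dimensions gives $N=(\sum L_i)\oplus Z$. Given a unit vector $z\in Z$, move null vectors so that $z\in P_m$ and all entries have dimension at least $r+1$. Conjugation by an element of $U(L_i\oplus\mathbb Cz)$ is then a resplitting. So $G$ contains all these groups. By (F3) they generate $U(N)$.
\end{proof}

\section{Description of quantum information above the threshold}\label{sec:desc}

In this section $I$ is a continuous information and $d\ge2r+4$. This inequality holds whenever $d\ge3(r+1)$. Let $\M$ be the space of self-adjoint $\mu$ with $\tr\mu=0$ and $N\mu N=0$. For $\mu\in\M$, the value $\mu(P)$ depends only on $PE$.

We begin by factoring one product in two ways, as in \cite[Propositions~2 and~3]{PS2}.

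\begin{lem}\label{lem:exchange}
Let $(S,P_3,\dots,P_m)$ be a partition with $\rho(S)>0$ and $\dim S\ge2r+2$. Let $0<q<1$ and $R=\sum_{j\ge3}R_j$, where $R_j\le P_j$ has mass $q\rho(P_j)$. Then
\[
I(A,S-A,P_3,\dots,P_m)-F(A+R)
\]
is the same for all $A\le S$ of mass $q\rho(S)$.
\end{lem}

\begin{proof}
Equip $S$ with the state $S\rho S/\rho(S)$, which has rank at most $r$. By Theorem~\ref{thm:conn} and Lemma~\ref{lem:basic}C, it is enough to compare $A$ and $A'$ that are independent for this state. Then $(A,S-A,P_3,\dots,P_m)$ is independent of $(A'+R,(A'+R)^\perp)$. The nonzero entries of their product are among
\[
AA',\quad A(S-A'),\quad(S-A)A',\quad(S-A)(S-A'),\quad R_j,\quad P_j-R_j.
\]
This list is symmetric in $A$ and $A'$. Hence so is $I(A,S-A,P_3,\dots,P_m)+F(A'+R)$.
\end{proof}

We shall use twice that the operators
\begin{equation}\label{eq:h}
h=\kb uw+\kb wu,\qquad u,w\in E,\quad\rho(h)=0,
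\end{equation}
span the self-adjoint operators on $E$ annihilated by $\rho$. Indeed, they include all differences of two positive rank-one operators of equal mass.

\begin{lem}\label{lem:affine}
For every $0<q<1$ there is $\mu_q\in\M$ such that $F(P)-\mu_q(P)$ is constant on $X_q$.
\end{lem}

\begin{proof}
On $X_q$ the function $F$ is continuous and depends only on $PE$. Lemma~\ref{lem:exchange}, applied twice to the partition $(T^\perp,T)$, gives a third property.
\begin{itemize}
\item[$(*)$] Let $\dim T=2$ and $\rho(T)<1$, and let $R_\pm\le T$ have mass $q\rho(T)$. Then $F(A+R_+)-F(A+R_-)$ is the same for all $A\le T^\perp$ of mass $q\rho(T^\perp)$.
\end{itemize}
We use only these three properties. They persist if we subtract an element of $\M$ from $F$. They also persist if we replace $F$ by $\int_{U(N)}k(g)F(gPg^*)\,dg$ with $k$ smooth. These averages approximate $F$ uniformly, and the functions $\mathrm{const}+\mu(P)$ form a finite-dimensional space. So we may assume that $F$ is such an average.

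For $0\le a\le E$ and an isometry $V:E\to N$, let $P(a,V)$ be the range of the isometry $\sqrt a+V\sqrt{E-a}:E\to H$. Then
\[
P(a,V)E=a+V\sqrt{a-a^2}.
\]
By polar decomposition of $NPE$, every projection $P$ is congruent to some $P(a,V)$ with $a=EPE$. By continuity it suffices to consider $a$ in the convex set
\[
\Omega=\{a:\ a\text{ and }E-a\text{ are positive definite on }E,\ \rho(a)=q\}.
\]
Put $f(a,V)=F(P(a,V))$. Because $F$ is an average, $f$ is differentiable in $V$, and the derivative is jointly continuous in $(a,V)$.

\emph{Step 1: a derivative that does not depend on the base point.} For $u\in E$ and $n\in N$ with $n\perp VE$, let $\ell_{a,V}(n,u)$ be the derivative of $f(a,\cdot)$ at $V$ in the tangent direction $\kb nu(a-a^2)^{-1/2}$.

Let $u\in E$ be a unit vector, and let $n,n'\in N$ be orthonormal and orthogonal to $VE$. For small $\eps>0$ put
\[
s=\cos\eps\,n'+\sin\eps\,u,\qquad T=\widehat s+\widehat n.
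\]
Let $R_\pm$ be the projections onto $\sqrt q\,s\pm\sqrt{1-q}\,n$. They have mass $q\rho(T)$. Let $W$ be the rotation by $\eps$ in the plane of $n',u$ that takes $n'$ to $s$. Then $A=WP(a+\tau E,V)W^*$ is orthogonal to $T$ and has mass $q+\tau+O(\eps)$. By the intermediate value theorem, its mass is $q\rho(T^\perp)$ for some $\tau=O(\eps)$. We have
\[
(R_+-R_-)E=2\sqrt{q(1-q)}\,\sin\eps\,\kb nu.
\]
So $A+R_\pm$ are congruent to $P(a_\eps,V_\pm)$ with a common $a_\eps$. As $\eps\to0$ we have $a_\eps\to a$ and $V_\pm\to V$, and
\[
V_+-V_-=2\sqrt{q(1-q)}\,\sin\eps\,\kb nu(a_\eps-a_\eps^2)^{-1/2}.
\]
By joint continuity of the derivative,
\[
\ell_{a,V}(n,u)=\lim_{\eps\to0}\frac{F(A+R_+)-F(A+R_-)}{2\sqrt{q(1-q)}\,\sin\eps}.
\]
By $(*)$, this number is the same for all $(a,V)$ with $VE\perp n,n'$.

Now suppose only that $V_1E$ and $V_2E$ are orthogonal to $n$. Choose unit vectors $n_i\in N$ orthogonal to $n$ and $V_iE$. As $\dim N\ge r+3$, there is an isometry $V_3$ with range orthogonal to $n,n_1,n_2$. Comparing $V_1$ and $V_2$ with $V_3$, we see that $\ell_{a,V}(n,u)=\ell(n,u)$ does not depend on $(a,V)$.

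\emph{Step 2: dependence on $V$.} Any two vectors of $N$ are orthogonal to the range of a common $V$. Hence $\ell$ is real-bilinear on $N\times E$, and $\ell(in,iu)=\ell(n,u)$. So $\ell(n,u)=\re\langle n,\nu u\rangle$ for a linear map $\nu:E\to N$. Subtracting $\frac12(\nu+\nu^*)\in\M$ from $F$, we may assume that $\ell=0$.

The function $g\mapsto f(a,gV)$ on $U(N)$ is now annihilated by the left-invariant vector fields that are off-diagonal for $N=VE\oplus(N\ominus VE)$. By (F3) it is constant on $SU(N)$. This group is transitive on the isometries $E\to N$. Thus $f(a,V)=\varphi(a)$ for a continuous function $\varphi$.

\emph{Step 3: dependence on $a$.} Let $h\ne0$ be as in \eqref{eq:h}. For small $\eps>0$ choose orthonormal $s,t\in H$ with $Es=\eps u$ and $Et=\eps^2w$. Put $T=\widehat s+\widehat t$. Then $\rho(\widehat t)<q\rho(T)<\rho(\widehat s)$ and $\re\langle s,\rho t\rangle=0$. So for some $0<\theta<\frac\pi2$, the projections $R_\pm$ onto $\cos\theta\,s\pm\sin\theta\,t$ both have mass $q\rho(T)$. Moreover
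\[
E(R_+-R_-)E=2\gamma h,\qquad\gamma=\eps^3\cos\theta\sin\theta>0.
\]

Let $a$ range over a relatively compact, relatively open convex subset $\Omega'$ of $\Omega$. For small $\eps$, Lemma~\ref{lem:basic}B gives $A\le T^\perp$ with $E(A+R_\pm)E=a\pm\gamma h$. By $(*)$, the difference $\varphi(a+\gamma h)-\varphi(a-\gamma h)$ is constant on $\Omega'$. Divide by $2\gamma$ and let $\eps\to0$. The distributional derivative of $\varphi$ in the direction $h$ is then constant on $\Omega'$. These directions span, so $\varphi$ is affine.

Finally, adding a multiple of $\rho$ makes the resulting operator traceless and changes only the constant.
\end{proof}

By an \emph{$\eta$-pair} we mean orthonormal vectors $x,y$ with $\rho(\widehat x)=\rho(\widehat y)<\eta$.

\begin{lem}\label{lem:sep}
Let $\eta>0$ and $C\in\M$. If $C(\widehat x)=C(\widehat y)$ for all $\eta$-pairs, then $C=0$.
\end{lem}

\begin{proof}
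Let $s,t$ be orthonormal and close to $N$, with $\re\langle s,\rho t\rangle=0$. Then $(s\pm t)/\sqrt2$ is an $\eta$-pair, so $\re\langle s,Ct\rangle=0$. Taking $t\in N$ gives $ECN=0$, so $C=ECE$. Taking $Es=\eps u$ and $Et=\eps w$ then gives $C(h)=0$ for all $h$ in \eqref{eq:h}. Hence $C$ is a multiple of $\rho$, and it has trace zero.
\end{proof}

Let $x,y$ be an $\eta$-pair and $\eta<q<1-\eta$. Let $A_q\le1_H-\widehat x-\widehat y$ be the projection \eqref{eq:slider} of mass $q-\rho(\widehat x)$, formed with a fixed basis and a fixed null vector. It is piecewise continuous in $q$, and
\[
\mu_q(\widehat x-\widehat y)=F(A_q+\widehat x)-F(A_q+\widehat y).
\]
By Lemma~\ref{lem:sep}, $\mu_q$ is unique and is a Borel function of $q$. We write
\[
M_t=\mu_q\quad\text{for }t=\log\frac q{1-q}.
\]
Since $F(P)=F(P^\perp)$, we have $M_{-t}=-M_t$.

\begin{lem}\label{lem:many}
Let $m\ge2$ and $d\ge m(r+1)$. On partitions $(P_1,\dots,P_m)$ with given positive masses $p_i$, the following function is constant:
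\[
I(\bP)-\sum_{i<m}M_{\log(p_i/p_m)}(P_i).
\]
\end{lem}

\begin{proof}
The function is invariant under congruence. Consider a resplitting of $(P_i,P_m)$ into $(P_i',P_m')$, and put $q=p_i/(p_i+p_m)$. Each of the other entries contains a nonzero null vector, so Lemma~\ref{lem:basic}A supplies the projection $R$ required in Lemma~\ref{lem:exchange}. Hence $I$ changes by
\[
F(P_i'+R)-F(P_i+R)=M_{\log(p_i/p_m)}(P_i'-P_i).
\]
So the function is invariant under resplitting as well, and Theorem~\ref{thm:trans} applies.
\end{proof}

\begin{lem}\label{lem:cauchy}
If also $d\ge\min(3r+3,r+9)$, then $M_t=t\mu$ for some $\mu\in\M$.
\end{lem}

\begin{proof}
A Borel additive function is linear. So it suffices to show that $C=M_s+M_t-M_{s+t}$ vanishes for all $s,t\in\R$. Take an $\eta$-pair $x,y$ with $\eta$ small, and put $S=1_H-\widehat x-\widehat y$. By Lemma~\ref{lem:sep} we need only prove that $C(\widehat x-\widehat y)=0$.

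Let $d\ge3r+3$. Choose a distribution with $\log(p_1/p_2)=s$ and $\log(p_2/p_3)=t$. Apply Lemma~\ref{lem:basic}B to three multiples of $ESE$, and move null vectors within $S$. As $\dim S\ge3r+1$, we obtain a partition $(A_1+\widehat x,A_2+\widehat y,P_3)$ with masses $p_i$ and $\dim P_3=r+1$. Now interchange $x$ and $y$. By Lemmas~\ref{lem:exchange} and~\ref{lem:affine}, $I$ changes by $M_s(\widehat y-\widehat x)$. By Lemma~\ref{lem:many}, it changes by $(M_{s+t}-M_t)(\widehat y-\widehat x)$. Hence $C(\widehat x-\widehat y)=0$.

Let $d\ge r+9$. Consider jointly independent projections $Q_1,Q_2,Q_3$ for which $\log(\rho(Q_i)/\rho(Q_i^\perp))$ equals $s$, $t$ and $-s-t$ respectively. The entries $A=Q_1Q_2Q_3$ and $B=Q_1^\perp Q_2^\perp Q_3^\perp$ of their product have equal mass. So the projections $Q_i-A+B$ are jointly independent and have the same product partition. Additivity and Lemma~\ref{lem:affine} give $C(A-B)=0$.

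The projection $S$ contains seven orthonormal null vectors. Using them one at a time in Lemma~\ref{lem:basic}A, we can split $S$ into eight parts with any prescribed masses. So we can arrange that $A=A_0+\widehat x$ and $B=B_0+\widehat y$. We can equally take $A=A_0+\widehat y$ and $B=B_0+\widehat x$. Subtracting the two equations gives $C(\widehat x-\widehat y)=0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:two}B]
Let $\mu$ be given by Lemma~\ref{lem:cauchy}, and take $m=2$ in the case of Theorem~\ref{thm:two}B. By Lemma~\ref{lem:basic}C, null entries may be merged into an outcome, and $I=0$ on partitions with one outcome. Let $2\le n\le m$. Since $\tr\mu=0$,
\[
\sum_{i<n}M_{\log(p_i/p_n)}(P_i)=\sum_{i\le n}\mu(P_i)\log p_i.
\]
Lemma~\ref{lem:many} now gives \eqref{eq:main}. The function $I_s$ is symmetric because the other two terms are. Uniqueness of $\mu$ in $\M$ follows from that of $\mu_q$.

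If $\mathbf p\otimes\mathbf q$ has at most $m$ entries, Lemma~\ref{lem:basic}B gives a partition with these masses. It is the product of its two marginal partitions. Both $I$ and the last term of \eqref{eq:main} are additive on this product, and hence so is $I_s$.
\end{proof}

Corollary~\ref{crr} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\section{Remarks and a question}

\subsection{Comparison with Naimark's bound}
By Lemma~\ref{lem:basic}B, dimension $mr$ is enough to realise every $m$-outcome positive operator valued measure on the support of $\rho$. For $m\ge3$, formula \eqref{eq:main} requires exactly one more dimension per outcome.

For example, take $n$ qubits in a faithful state, together with $j$ ancillary qubits in a pure state. Let $k\ge2$. Additivity and continuity force \eqref{eq:main} on measurements with at most $2^k$ outcomes if and only if $j\ge k+1$.

\subsection{Beyond the threshold}
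Theorem~\ref{thm:lower} shows that for no state in a finite dimension $d\ge2$ does \eqref{eq:main} hold on all partitions for all smooth informations. If $d\ge3(r+1)$, it holds up to $\lfloor d/(r+1)\rfloor$ outcomes. A smooth information can vanish on this whole range and still violate \eqref{eq:main} at the next number of outcomes.

The bound in Theorem~\ref{thm:conn} cannot be lowered either. Let $r<d<2r+2$, and take $\bP^0$ from Section~\ref{sec:example} with $m=2$. If $P$ is congruent to $P_2^0$, the proof of Lemma~\ref{lem:active} shows that one of $P,P^\perp$ has no nonzero subprojection of relative mass below $\lambda/8$. Since $\rho(P)\le\eps<\lambda/8$, no projection of the same mass is independent of $P$. So $P_2^0$ cannot be joined to $P_2^\pi$.

\subsection{Two outcomes}
Theorem~\ref{thm:two} leaves open the dimensions $2r+2$ and $2r+3$ for $r\ge2$, and the pairs $(r,d)=(2,8)$, $(3,10)$, $(3,11)$, $(4,12)$.

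\begin{question}
Is every continuous information $2$-standard when $d\ge\max(6,2r+2)$?
\end{question}

\end{document}
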